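# Unions of Decomposable Observations and Partial Rankings: Exponential Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical riffle independent model can be conditioned by one multiplicative update on any set of rankings that decomposes along its hierarchy. Huang, Kapoor and Guestrin showed that the only sets which decompose along every hierarchy are partial rankings. We ask what remains of this result when $r$ updates are allowed. We prove that a set which is, in every hierarchy, a union of at most $r$ decomposable sets is a union of at most $2^{O(r^8)}$ partial rankings, regardless of the number of items. The decomposable sets may change from one hierarchy to the next. We also show that an exponential loss is unavoidable. There is an observation on $3t$ items which is a union of at most $2t+1$ decomposable sets in every hierarchy, but not of fewer than $2^t$ partial rankings. For observations contained in a partial ranking with blocks of size at most three, the worst case is $2^{\Theta(r)}$.

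## 1 Introduction

Ballots, ratings and browsing records rarely reveal a person's full ranking of a set of items. A model of rankings is therefore useful only if it can be conditioned on incomplete evidence. For hierarchical riffle independent models [3], Huang, Kapoor and Guestrin [1, 2] identified the evidence that can always be absorbed by zeroing out parameters and renormalizing. Among subset observations, it consists exactly of the partial rankings. They interpret this as a limit on efficient conditioning.

Their theorem concerns a single update. An algorithm could instead break an observation into $r$ decomposable pieces, chosen to suit the hierarchy at hand, and update one copy of the model for each piece. For constant $r$, the cost is still linear in the number of parameters. Is such an algorithm any more powerful than one which breaks the observation into partial rankings?

We show that *it can be exponentially more powerful, but its advantage is bounded in terms of $r$ alone*. Say that a set of rankings has *width* at most $r$ if, in every hierarchy, it is a union of at most $r$ decomposable sets. Our contributions are the following.

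- We construct an observation on $3t$ items of width at most $2t+1$ which requires $2^t$ partial rankings. Its posterior can be sampled exactly after $2t+1$ updates, under any hierarchical prior that gives it positive probability.
- We prove that every observation of width at most $r$ is a union of $2^{O(r^8)}$ partial rankings. The bound does not depend on the number of items.
- We prove that such an observation has $O(r^5)$ exceptional items. Once their ranks are fixed, what remains is a union of partial rankings drawn from one list of length at most $r$.
- We deduce, for every subset observation, a lower bound on the number of components in an exact mixture representation of the posterior, in the worst hierarchy.

## 2 Riffled independence and partial rankings

A ranking $\sigma\in S_\Omega$ is a bijection from an item set $\Omega$ to $\{1,\dots,n\}$. We write it as a list, such as $a|b|c$. The relative ranking of $A\subseteq\Omega$ is denoted by $\phi_A(\sigma)$. An *observation* is a subset $\mathcal O\subseteq S_\Omega$.

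**Hierarchies.** A hierarchy $H$ is a binary tree whose leaves are the individual items. We identify each node with the set of items below it. At a node with children $A$ and $B$, the *interleaving* of $\sigma$ records which ranks of $\phi_{A\cup B}(\sigma)$ are occupied by $A$. We call these $n-1$ interleavings the *coordinates* of $\sigma$. Every choice of coordinates gives exactly one ranking. A distribution *factors along $H$* if its coordinates are independent.

**Definition 1** (Box). An *$H$-box* is a nonempty set of rankings which is a Cartesian product in the coordinates of $H$.

The $H$-boxes are the decomposable observations of [1]. That paper also permits leaves with several items. This changes none of our results, because a set which decomposes along a refinement of a hierarchy also decomposes along the hierarchy itself.

**Definition 2** (Partial ranking). For an ordered partition of $\Omega$ into *blocks* $U_1,\dots,U_s$, the *partial ranking* $U_1|\cdots|U_s$ is the set of rankings which list the blocks in this order. Its *cuts* are the sets $U_1\cup\dots\cup U_j$ with $0<j<s$.

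A ranking belongs to a partial ranking $P$ exactly when it has every cut of $P$ as a prefix. Hence $P\subseteq Q$ exactly when every cut of $Q$ is a cut of $P$, and a nonempty intersection of partial rankings is a partial ranking. The restriction $P|_A=\phi_A(P)$ is the partial ranking whose cuts are the nontrivial sets $T\cap A$, for $T$ a cut of $P$.

Our proofs rely on one earlier theorem.

**Theorem 3** ([1, Theorems 17 and 18], with proofs in [2]). *A nonempty observation is a box in every hierarchy if and only if it is a partial ranking.*

**Definition 4** (Section). Given $A\subseteq\Omega$, a *placement* $e$ assigns distinct ranks to the items outside $A$. A ranking is then a pair $(\rho,e)$ with $\rho\in S_A$. The *sections of $\mathcal O$ over $A$* are the sets
$$\mathcal O_e=\{\rho\in S_A:(\rho,e)\in\mathcal O\}.$$

If $A$ is a node of $H$, the coordinates in its subtree encode $\rho$, and the remaining coordinates encode $e$.

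## 3 Unions of decomposable observations

A *cover* of $\mathcal O$ is a family of sets whose union is exactly $\mathcal O$. It is *irredundant* if each member contains a ranking that lies in no other member.

**Definition 5** (Width). The *width* $w(\mathcal O)$ is the least $r$ such that, for every hierarchy $H$, the observation has a cover by at most $r$ $H$-boxes. We write $\operatorname{pr}(\mathcal O)$ for the least size of a cover by partial rankings.

Theorem 3 gives $w\le\operatorname{pr}$, and it says that $w=1$ forces $\operatorname{pr}=1$. By choosing hierarchies in which $A$ is a node, we also see that sections inherit the width bound:
$$w(\mathcal O_e)\le w(\mathcal O).\tag{3.1}$$

**Example 6.** Let $\mathcal O=\{a|b|c,\ b|c|a,\ c|a|b\}$. In the hierarchy which splits $a$ from $\{b,c\}$, the first two rankings form a box. The other two hierarchies are symmetric, so $w(\mathcal O)\le 2$. No two members differ by an adjacent swap, so $\operatorname{pr}(\mathcal O)=3$.

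Small width is necessary for exact mixture representations and sufficient for exact sampling.

**Proposition 7.** *Let $H$ be a hierarchy.*

*(a) If a distribution with support $\mathcal O$ is a mixture of $r$ distributions which factor along $H$, then $\mathcal O$ has a cover by at most $r$ $H$-boxes.*

*(b) Suppose that $h$ factors along $H$, that $h(\mathcal O)>0$, and that a cover of $\mathcal O$ by $r$ $H$-boxes is given. After $r$ multiplicative updates, one can sample exactly from $h(\cdot\mid\mathcal O)$ in at most $r$ trials on average.*

*Proof.* For (a), the support of each component is a box.

Part (b) is the standard union sampler [4]. Conditioning $h$ on a box $B_j$ zeroes out the excluded values of each coordinate. Put $S=\sum_j h(B_j)\le r\,h(\mathcal O)$. Choose $j$ with probability $h(B_j)/S$, draw $\sigma$ from $h(\cdot\mid B_j)$, and accept if $B_j$ is the first box containing $\sigma$. A trial outputs each $\sigma\in\mathcal O$ with probability $h(\sigma)/S$. ∎

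## 4 Observations which need many partial rankings

We now amplify the gap in Example 6. Take $3t$ items, and let $P$ be the partial ranking whose $i$th block is $\{a_i,b_i,c_i\}$. In a ranking from $P$, call the $i$th triple

- *sorted* if it appears as $a_i|b_i|c_i$,
- *rotated* if it appears as $b_i|c_i|a_i$ or $c_i|a_i|b_i$,
- *odd* in the other three cases.

Define
$$\mathcal O^{(t)}=\{\sigma\in P:\text{ every triple is rotated, or some triple is odd}\}.$$

**Theorem 8.** *For every $t\ge1$, we have $w(\mathcal O^{(t)})\le 2t+1$ and $\operatorname{pr}(\mathcal O^{(t)})\ge 2^t$.*

*Proof.* Fix a hierarchy $H$. Let $x_i$ be the item of the $i$th triple which $H$ separates first from the other two. For $\sigma\in P$, the position of $x_i$ within its triple is determined by the interleaving at the node where this separation occurs. The order of the other two items is determined by the interleaving at the node which separates them. Since $P$ is a box, placing separate restrictions on these positions and orders gives a box.

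Let $B_0$ be the box in which no $x_i$ occupies its sorted position. It contains every ranking whose triples are all rotated. No member of $B_0$ has a sorted triple, so $B_0\subseteq\mathcal O^{(t)}$. For each $i$, the rankings in $P$ whose $i$th triple is odd form two boxes, one for each order of the two items other than $x_i$. Together with $B_0$, these are $2t+1$ boxes covering $\mathcal O^{(t)}$.

For the lower bound, the $2^t$ rankings whose triples are all rotated serve as a fooling set. Suppose that a partial ranking $R$ contains two of them, which differ in triple $i$. The lists $b_i|c_i|a_i$ and $c_i|a_i|b_i$ have no proper prefix set in common, so $R$ has no cut inside that triple. Thus $R$ also contains the ranking obtained from either one by sorting triple $i$. That ranking is outside $\mathcal O^{(t)}$. ∎

**Disjoint pieces.** The boxes above overlap. If the boxes in a cover are disjoint, then the posterior of every prior which factors along $H$ is a mixture with one component per box. Even this stronger property does not give a polynomial bound.

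**Proposition 9.** *For $n\ge2$, let $\mathcal O$ consist of the even permutations of a reference ranking. In every hierarchy, $\mathcal O$ is a disjoint union of $r=2^{n-2}$ boxes. However, $\operatorname{pr}(\mathcal O)=n!/2$, which is $r^{\Omega(\log\log r)}$ as $n\to\infty$.*

*Proof.* Give an interleaving of $A$ and $B$ the parity of the number of pairs in which a $B$ precedes an $A$. An adjacent swap in $\sigma$ changes exactly one coordinate and flips its parity. Hence the parity of $\sigma$ is a constant plus the sum of the $n-1$ coordinate parities. Each of the $2^{n-2}$ parity patterns with the correct sum defines a box. Every adjacent swap leaves $\mathcal O$, so the only partial rankings inside $\mathcal O$ are single rankings. ∎

## 5 A converse for every width

We next bound $\operatorname{pr}$ in terms of $w$. The hypothesis supplies a separate cover for each hierarchy, with no stated relation between them. Our starting point is that two such covers must nevertheless agree in most places.

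**Comparing two covers.** Suppose that $A_1,\dots,A_K$ are disjoint nodes of $H$. We group the coordinates into $K+1$ *slots*: the relative rankings $\phi_{A_1},\dots,\phi_{A_K}$, and the tuple of all remaining coordinates. Every $H$-box is a product of one *factor* per slot.

**Lemma 10.** *Let $w(\mathcal O)\le r$, and let $B$ belong to an irredundant cover of $\mathcal O$ by at most $r$ $H$-boxes. Then the factor of $B$ on $A_\ell$ is a partial ranking for all but at most $2r-2$ values of $\ell$.*

*Proof.* Whenever the factor on $A_\ell$ is not a partial ranking, Theorem 3 provides a hierarchy on $A_\ell$ in which it is not a box. Substitute all of these subhierarchies into $H$, obtaining $H'$. Cover $\mathcal O$ by at most $r$ $H'$-boxes. These are products over the same slots.

Among the rankings in $B$ that lie in no other box of the first cover, choose $\sigma$ lying in as few boxes of the second cover as possible. Let $B'$ be a box of the second cover containing $\sigma$. For each box of either cover which misses $\sigma$, mark one slot in which $\sigma$ lies outside its factor. At most $2r-2$ slots are marked.

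Suppose that $A_\ell$ is unmarked, and let $\sigma'$ differ from $\sigma$ only in that slot. Every box which misses $\sigma$ also misses $\sigma'$. So if $\sigma'\in\mathcal O$, then $B$ is its only box in the first cover. By minimality, it then lies in every box of the second cover that contains $\sigma$. Therefore
$$\sigma'\in B\iff\sigma'\in\mathcal O\iff\sigma'\in B'.$$
The factors of $B$ and $B'$ on $A_\ell$ are thus equal, and this common factor is a box for the subhierarchy of $H'$ on $A_\ell$. By the choice of $H'$, it is a partial ranking. ∎

**Small blocks.** Lemma 10 already settles the case to which the example of Theorem 8 belongs.

**Proposition 11.** *If $w(\mathcal O)\le r$ and $\mathcal O$ lies in a partial ranking whose blocks have size at most $m$, then $\operatorname{pr}(\mathcal O)\le r\,(m!)^{2r-2}$. For fixed $m\ge3$, the largest possible value of $\operatorname{pr}(\mathcal O)$ is $2^{\Theta(r)}$.*

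*Proof.* Apply Lemma 10 with the blocks as $A_1,\dots,A_K$. The last slot is constant on $\mathcal O$. In each box, split the at most $2r-2$ exceptional factors into single rankings. Every resulting piece is a partial ranking. Theorem 8 gives the lower bound. ∎

**General observations.** In general there are no given blocks to use as slots. Instead, we find a small set of items outside of which the observation is simple.

**Theorem 12.** *If $w(\mathcal O)\le r$, there is a set $E$ of at most $15r^5$ items, and a list $\mathcal L$ of at most $r$ partial rankings of $\Omega\setminus E$, such that every section of $\mathcal O$ over $\Omega\setminus E$ is a union of members of $\mathcal L$.*

Enumerating the placements of $E$ would introduce a dependence on $n$. We remove it in two steps. First, an exceptional item inside a large block can be tied with that block. Second, each exceptional item needs to visit only boundedly many blocks. This gives our main result.

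**Theorem 13.** *There is an absolute constant $C$ such that, for every item set and every $r\ge1$,*
$$w(\mathcal O)\le r\quad\Longrightarrow\quad\operatorname{pr}(\mathcal O)\le 2^{Cr^8}.$$

Theorems 12 and 13 are proved in Appendices A and B. Combining Theorem 13 with Theorem 3 and Proposition 7(a) gives the consequences for inference.

**Corollary 14.** *A family of observations has bounded width if and only if its members are unions of boundedly many partial rankings. Moreover, for each nonempty $\mathcal O$ there is a hierarchy $H$ in which every mixture of distributions factoring along $H$, with support exactly $\mathcal O$, has at least $(C^{-1}\log_2\operatorname{pr}(\mathcal O))^{1/8}$ components.*

The second statement applies to the posterior of any prior with full support. It also applies to noisy likelihoods, with $\mathcal O$ taken to be the support of the likelihood.

**Related work.** The closest result is Theorem 3, which treats width one and which we use in Lemma 10. Other work on ranking inference studies particular query classes. Lu and Boutilier [5] prove hardness for Mallows models with pairwise evidence, and Kenig et al. [6] give algorithms for partial order queries over repeated insertion models. Pérez [7] expresses riffle shuffle models as Bayesian networks on relative ranks. Our bounds concern arbitrary subsets of rankings and use no complexity assumptions, but they apply only to unions and mixtures.

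In form, Theorem 13 resembles the quantitative idempotent theorems of Green and Sanders [8] and Sanders [9]. There, a Fourier norm equal to one characterizes cosets, and a bounded norm forces a bounded signed sum of cosets. Our hypothesis and methods are different, and our conclusion involves only unions of partial rankings. Lemma 16 below is the analogue for rankings of a familiar property of unate Boolean covers [10].

## 6 Conclusion

Let $\Phi(r)$ be the largest value of $\operatorname{pr}(\mathcal O)$ over all item sets and all observations of width at most $r$. The theorem of Huang, Kapoor and Guestrin says that $\Phi(1)=1$. We have shown that
$$2^{\lfloor (r-1)/2\rfloor}\le\Phi(r)\le 2^{O(r^8)}.$$
So partial rankings account for everything that can be covered by a constant number of decomposable pieces in every hierarchy. With a linear number of pieces, they can be exponentially wasteful.

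We have not determined the degree of the polynomial in the exponent. For disjoint covers, our lower bound is superpolynomial but not exponential. Theorem 13 does not extend to signed combinations: the likelihood in Proposition 9 is $(1+\operatorname{sign}\sigma)/2$, a sum of just two signed product functions in every hierarchy.

## Appendix A Proof of Theorem 12

Fix $\mathcal O$ with $w(\mathcal O)\le r$. Call a nonempty set $A\subseteq\Omega$ *tame* if there is a list of at most $r$ partial rankings of $A$ such that each section over $A$ is a union of *pairwise intersecting* members of the list. The empty union is allowed. Otherwise, call $A$ *wild*.

**Lemma 15.** *Any family of pairwise disjoint wild sets has fewer than $3r^2$ members.*

*Proof.* Given disjoint sets $A_1,\dots,A_K$, choose a hierarchy in which they are nodes, and an irredundant cover by at most $r$ boxes. Discard an index $\ell$ in either of two cases:

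1. The factor of some box on $A_\ell$ is not a partial ranking.
2. Two boxes have disjoint factors on $A_\ell$, but intersecting factors in every other slot.

By Lemma 10, the first case discards at most $r(2r-2)$ indices. The second discards at most one index for each pair of boxes. The total is less than $3r^2$.

For a remaining index $\ell$, list the factors of the boxes on $A_\ell$. A section $\mathcal O_e$ over $A_\ell$ is the union of the factors of those boxes which admit $e$ in the other slots. Any two such boxes intersect in all the other slots, so they also intersect on $A_\ell$. Hence $A_\ell$ is tame. ∎

**Lemma 16.** *A partial ranking $P$ contained in a union of pairwise intersecting partial rankings is contained in one of them.*

*Proof.* Discard those which miss $P$. The cuts of two intersecting partial rankings are prefixes of a common ranking, so they are nested. Hence the cuts of $P$ and of all the remaining partial rankings form a chain. Choose a ranking $\pi$ having all of them as prefixes.

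Reverse $\pi$ within each block of $P$, obtaining $\pi'\in P$. The only proper nonempty prefixes shared by $\pi$ and $\pi'$ are the cuts of $P$. Some remaining partial ranking $Q$ contains $\pi'$, and it also contains $\pi$. Every cut of $Q$ is therefore a cut of $P$. ∎

**Lemma 17.** *Let $X$ be an observation with $w(X)\le r$, let $R\not\subseteq X$ be a partial ranking, and let $\rho\in R$. Then some $z\in R\setminus X$ gives the same rank as $\rho$ to all but at most $3r$ items.*

*Proof.* Choose $z\in R\setminus X$ for which the set $D=\{y:z(y)\ne\rho(y)\}$ is smallest. The map $g=z^{-1}\circ\rho$ permutes $D$ without fixed points, and $y$ and $g(y)$ lie in the same block of $R$. Exchanging $y$ and $g(y)$ in $z$ stays in $R$ and makes $D$ smaller, so the result lies in $X$.

The cycles of $g$ contain at least $|D|/3$ disjoint pairs $\{y,g(y)\}$. Choose a hierarchy in which these pairs are nodes, and cover $X$ by at most $r$ boxes. Each exchange changes only the coordinate of its own pair. If there were more than $r$ pairs, two of the exchanged rankings would share a box. Each coordinate of $z$ agrees with at least one of these two rankings, so the box would contain $z$. This is impossible, and hence $|D|\le3r$. ∎

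*Proof of Theorem 12.* Let $E$ be the union of a maximal disjoint family of wild sets of size at most $5r^3$. By Lemma 15, $|E|\le15r^5$. Put $A=\Omega\setminus E$, which we may assume is nonempty. Every nonempty subset of $A$ of size at most $5r^3$ is tame.

Let $\mathcal L$ consist of all partial rankings of $A$ which are maximal, under inclusion, among those contained in some one section $\mathcal O_e$. Each section is a union of members of $\mathcal L$. Suppose for a contradiction that $\mathcal L$ has $r+1$ distinct members $P_0,\dots,P_r$. Let $P_i$ be maximal in $\mathcal O_{e_i}$, and fix $\rho_i\in P_i$.

For each unordered pair of indices, name them $i,j$ so that $P_i$ has a cut $T$ which $P_j$ lacks. Collect the following items.

- Two items $x\in T$ and $y\in A\setminus T$ such that some member of $P_j$ ranks $y$ before $x$.
- The at most $3r$ items on which $z$ differs from $\rho_i$. Here $z\in R\setminus\mathcal O_{e_i}$ comes from Lemma 17, where $R$ is $P_i$ with the cut $T$ removed. The lemma applies by (3.1) and the maximality of $P_i$.

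Let $G$ be the set of all items collected. Then $|G|\le\binom{r+1}{2}(3r+2)\le5r^3$, so $G$ is tame.

Let $Y_i$ be the section of $\mathcal O$ over $G$ in which all other items keep their ranks from $(\rho_i,e_i)$. Replacing the relative ranking of $G$ in $\rho_i$ by any member of $P_i|_G$ stays within $P_i$. Thus $P_i|_G\subseteq Y_i$. By Lemma 16, the list witnessing the tameness of $G$ has a member $Q_i$ with
$$P_i|_G\subseteq Q_i\subseteq Y_i.$$

Consider a pair $i,j$ with its $T,x,y,z$. We claim that $T\cap G$ is a cut of $Q_i$. Otherwise, every cut of $Q_i$ would have the form $T'\cap G$ for a cut $T'\ne T$ of $P_i$. Each such $T'$ is a prefix of $z$, so $\phi_G(z)\in Q_i\subseteq Y_i$. Since $z$ and $\rho_i$ give the same ranks to all items outside $G$, this would imply $z\in\mathcal O_{e_i}$, which is false.

Thus $Q_i$ always ranks $x$ before $y$, whereas $Q_j\supseteq P_j|_G$ does not. So $Q_0,\dots,Q_r$ are distinct members of a list of length at most $r$, a contradiction. ∎

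## Appendix B Proof of Theorem 13

Take $E$ and $\mathcal L$ from Theorem 12, and put
$$A=\Omega\setminus E,\qquad k=|E|\le15r^5,\qquad M=r^3+r.$$
If $k=0$, then $\operatorname{pr}(\mathcal O)\le r$. If $A$ is empty, then $\operatorname{pr}(\mathcal O)\le k!$. Assume that neither case occurs. Call a block *large* if it has more than $M$ items, and *small* otherwise.

**Tying exceptional items with large blocks.** We begin with a single exceptional item.

**Lemma 18.** *Let $|U|=m>M$, and let $X\subseteq S_{U\cup\{x\}}$ have width at most $r$. Write $X_q$ for its section with $x$ at rank $q$, and suppose that every $X_q$ is a union of at most $r$ partial rankings. If $X_q=S_U$ for some $2\le q\le m$, then $X=S_{U\cup\{x\}}$.*

*Proof.* Call a section *full* if it equals $S_U$. It suffices to show that $X_{q-1}$ and $X_{q+1}$ are full, and then to repeat the argument. A partial ranking with a cut contains at most a $1/m$ fraction of $S_U$. So a section which is not full contains at most an $r/m$ fraction.

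Since $m>2r$, at least $r$ items lie on one side of $x$. Reversing all rankings if necessary, assume that they lie after it. Arrange $U$ uniformly at random into a list $\alpha$ of length $q-2$, a list $\beta$ of length $m-q+1-r$, and items $u_0,\dots,u_r$. Below, "rest" denotes the undisplayed items $u_i$ in increasing order of index. Consider the *candidates*
$$\alpha|x|\beta|\text{rest}\qquad\text{and}\qquad\alpha|u_j|u_i|x|\beta|\text{rest}\quad(i<j).$$
The first has $x$ at rank $q-1$, and the others have it at rank $q+1$. There are at most $r^2+1$ candidates, and each induces a uniformly random ranking of $U$. Since $(r^2+1)r/m<1$, we can fix the arrangement so that a candidate lies in $X$ only if its section is full.

The $r+1$ rankings $\sigma_j=\alpha|u_j|x|\beta|\text{rest}$ have $x$ at rank $q$, so they lie in $X$. Choose a hierarchy which has the items of $\alpha|x|\beta$ as a node, and which then adds $u_0,\dots,u_r$ one at a time. In the coordinates of $\sigma_j$, the item $u_j$ is inserted at rank $q-1$ and every other $u_i$ is inserted last.

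In a cover of $X$ by at most $r$ boxes, some $\sigma_i$ and $\sigma_j$ with $i<j$ share a box. That box permits inserting both $u_i$ and $u_j$ last. It also permits inserting both at rank $q-1$. The results are candidates with $x$ at ranks $q-1$ and $q+1$, so both sections are full. ∎

For $Q\in\mathcal L$ and a placement $e$ of $E$, the ranks occupied by a block $U$ of $Q$ in $(\rho,e)$ are the same for all $\rho\in Q$. The *span* of $U$ is the interval from the first of these ranks to the last. Let $E_U$ be the set of items of $E$ placed in this span.

**Lemma 19.** *Let $Q\in\mathcal L$ with $Q\subseteq\mathcal O_e$, and let $U$ be a large block of $Q$. If $e'$ is obtained from $e$ by moving the items of $E_U$ to any distinct ranks in the span of $U$, then $Q\subseteq\mathcal O_{e'}$.*

*Proof.* Fix arbitrary orders within the other blocks of $Q$. Call a placement of $E_U$ in the span *good* if all orders of $U$ then give rankings in $\mathcal O$. Call the ranks left for $U$ *holes*. The initial placement is good, and it has holes at both ends of the span.

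Suppose that in a good placement an item $x\in E_U$ has holes on both sides. Take the section $X$ of $\mathcal O$ over $U\cup\{x\}$ which fixes all other ranks. It has width at most $r$ by (3.1). Each $X_q$ is a union of at most $r$ partial rankings: intersect the members of $\mathcal L$ with the partial ranking in which $U$ is a block and the other blocks of $Q$ have their fixed orders. Lemma 18 therefore applies, and moving $x$ to any hole gives another good placement.

We claim that if an interval contains all the holes and has holes at both ends, then these moves reach every arrangement of that interval. Use induction on its length. While both ends remain holes, every item of $E_U$ in the interval can move. Since $|U|\ge3$, there is also an interior hole, so the interior can be rearranged arbitrarily. This handles every target with holes at both ends.

Otherwise, suppose by symmetry that the target begins with an item $x$. Rearrange the interior so that the second rank is a hole, move $x$ to the first rank, and apply the induction hypothesis to the rest of the interval. This proves the claim, so every placement in the span is good. ∎

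**Counting the locations of an exceptional item.** For each placement $e$, choose an irredundant cover $\mathcal L_e\subseteq\mathcal L$ of $\mathcal O_e$.

The *block ends* of $Q\in\mathcal L$ are the numbers $0$, $|A|$ and the sizes of its cuts. Given $e$, let $g$ be the number of items of $A$ ranked before $x\in E$. The *location* of $x$ relative to $Q$ is $g$ itself if $g$ is a block end. Otherwise, it is the block of $Q$ in whose span $x$ lies.

**Lemma 20.** *Fix $Q\in\mathcal L$ and $x\in E$. As $e$ ranges over the placements with $Q\in\mathcal L_e$, the item $x$ takes at most $2^r r(6k+2r)$ locations.*

*Proof.* Use a hierarchy whose root splits off $x$. Each section over $\Omega\setminus\{x\}$ is a union of some of at most $r$ fixed factors, so there are at most $2^r$ distinct sections. Group the possible ranks of $x$ into classes according to their section. It suffices to bound by $r(6k+2r)$ the number of locations arising from one class $\Gamma$.

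If any location arises, fix $e$ with $Q\in\mathcal L_e$ and $e(x)\in\Gamma$. Choose $\rho\in Q$ lying in no other member of $\mathcal L_e$. Delete $x$ from $(\rho,e)$, obtaining $\pi=y_1|\cdots|y_{n-1}$. For $q\in\Gamma$, let $\pi_q$ be $\pi$ with $x$ inserted at rank $q$. Each $\pi_q$ lies in $\mathcal O$.

Take the hierarchy which starts with $x$ and adds $y_1,\dots,y_{n-1}$ one at a time. In the coordinates of $\pi_q$, the item $y_i$ is inserted next to last if $i<q$, and last if $i\ge q$. Cover $\mathcal O$ by at most $r$ boxes, and assign each $q\in\Gamma$ to a box containing $\pi_q$. Let $q\le q'$ be the least and greatest ranks assigned to one box. We will show that all placements with $x$ at a rank in $[q,q']$ together give at most $6k+2r$ locations.

For $q\le i\le q'-2$, this box contains the ranking obtained from $\pi_q$ by inserting $y_{i+1}$ next to last instead of last. That change exchanges $y_i$ and $y_{i+1}$. The ranks $q$ and $e(x)$ have the same section, so
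$$\text{exchanging }y_i\text{ and }y_{i+1}\text{ in }(\rho,e)\text{ stays in }\mathcal O\qquad(q\le i\le q'-2).\tag{B.1}$$

If $x$ has rank in $[q,q']$, then $g\in[q-k,\,q'-1]$. We count the block ends $c$ in this interval. At most $2k$ of them lie outside $[q,\,q'-k-1]$. For any other, the $c$th item of $\rho$ is some $y_i$ with $c\le i\le c+k-1$, and hence $q\le i\le q'-2$. For at most $k-1$ values of $c$, the next item $y_{i+1}$ belongs to $E$.

For the remaining values, (B.1) says that swapping ranks $c$ and $c+1$ of $\rho$ stays in $\mathcal O_e$. The swap crosses a cut of $Q$, so the result lies in another member of $\mathcal L_e$. A partial ranking containing two different adjacent swaps of $\rho$ must contain $\rho$, because at each length at least one of the two has the same prefix as $\rho$. By the choice of $\rho$, there are thus at most $r-1$ remaining values.

The interval $[q-k,\,q'-1]$ therefore contains at most $3k+r-2$ block ends. It gives at most $2(3k+r-2)+1\le 6k+2r$ locations. ∎

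*Proof of Theorem 13.* Given $\sigma=(\rho,e)\in\mathcal O$, choose $Q\in\mathcal L_e$ containing $\rho$. Define a partial ranking $F(\sigma)$ containing $\sigma$ by taking the following blocks, in the order in which $\sigma$ lists them.

- Each large block $U$ of $Q$ gives the block $U\cup E_U$.
- Each item of $E$ outside the spans of the large blocks is a block by itself.
- Each small block $U$ of $Q$ is divided into the runs separated by the items of $E_U$.

Every member of $F(\sigma)$ has its relative ranking of $A$ in $Q$. Its placement of $E$ differs from $e$ only by moves within the spans of large blocks. These spans are disjoint, so applying Lemma 19 to them one after another gives $F(\sigma)\subseteq\mathcal O$. The sets $F(\sigma)$ therefore cover $\mathcal O$.

To specify $F(\sigma)$, it suffices to give $Q$, the relative ranking of $E$, the location of each item of $E$, and the run containing each item of a small block. The number of choices for the runs is at most
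$$\prod_{U\text{ small}}(|E_U|+1)^{M}\le2^{Mk}.$$
By Lemma 20,
$$\operatorname{pr}(\mathcal O)\le r\cdot k!\cdot\bigl(2^r r(6k+2r)\bigr)^k\cdot2^{Mk}.$$
Since $k\le15r^5$ and $M=r^3+r$, this is $2^{O(r^8)}$. ∎

## References

[1] J. Huang, A. Kapoor and C. Guestrin. Efficient probabilistic inference with partial ranking queries. *UAI*, 2011. arXiv:1202.3734.

[2] J. Huang, A. Kapoor and C. Guestrin. Riffled independence for efficient inference with partial rankings. *Journal of Artificial Intelligence Research*, 44:491–532, 2012.

[3] J. Huang and C. Guestrin. Uncovering the riffled independence structure of ranked data. *Electronic Journal of Statistics*, 6:199–230, 2012.

[4] R. Karp, M. Luby and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 10:429–448, 1989.

[5] T. Lu and C. Boutilier. Learning Mallows models with pairwise preferences. *ICML*, 2011.

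[6] B. Kenig, L. Ilijasić, H. Ping, B. Kimelfeld and J. Stoyanovich. Probabilistic inference over repeated insertion models. *AAAI*, 2018.

[7] A. Pérez. Conditional independence and graphical models for rankings. arXiv:2611.04586, 2026.

[8] B. Green and T. Sanders. A quantitative version of the idempotent theorem in harmonic analysis. *Annals of Mathematics*, 168, 2008. arXiv:math/0611286.

[9] T. Sanders. A quantitative version of the non-abelian idempotent theorem. *Geometric and Functional Analysis*, 21, 2011. arXiv:0912.0308.

[10] R. Brayton, G. Hachtel, C. McMullen and A. Sangiovanni-Vincentelli. *Logic Minimization Algorithms for VLSI Synthesis*. Kluwer, 1984.
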